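# Triply Exponential Horizons for Production-System Transformers over Finite Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Production System Language (PSL) of Smolensky et al. (2024) describes attention-only transformers whose cells can store positions and match on several stored values at once. We ask up to what length two PSL programs must agree on all prompts before they are guaranteed to agree at every length. We work over a finite vocabulary and take a program's output to be the first symbol of its continuation.

For programs of size $S$ without repeat blocks, the answer is $2^{2^{2^{\Theta(S)}}}$, and deciding equivalence is 2EXPSPACE-complete. Both results lie one exponential above those known for masked hard attention without position embeddings. The extra exponential needs three features together: copying positions, matching on more than one variable, and selecting the nearest earlier match.

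For programs with repeat blocks we prove a gap. The worst-case number of layer applications on prompts of length at most $P$ is either bounded or $\Omega(\log\log\log P)$, and there is a language for which $\Theta(\log\log\log P)$ is optimal.

**Note:** Section 1 summarizes all the results and can be read on its own.

## 1 Paper Synopsis: How Long Can a Transformer Program Hide an Error?

Smolensky et al. (2024) program transformers with *productions*. A production's Condition selects a cell by matching variable values, and its Action copies values from that cell. A compiler turns each production into one layer of a Discrete-Attention-only Transformer (DAT). Every weight of the network then has a known purpose, and the same program can be compiled for any context length.

Knowing what each production does still leaves open what the program does on long prompts. The difficulty is that PSL variables can hold *positions*. The parser of Smolensky et al., for instance, names each field after a position and later matches on these names. The number of possible cell states therefore grows with the prompt, even when the vocabulary is fixed.

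> **Box 1. Positions as Names**
>
> In the string `a b a b a`, let each cell fetch the symbol before it. The five cells now hold the windows `□a`, `ab`, `ba`, `ab`, `ba`.
>
> Next let each cell find the leftmost cell with the same two symbols and copy that cell's position. The results are 1, 2, 3, 2, 3. Each window of length two now has a name that fits in one variable.
>
> The same two moves, applied to names, give names to windows of length four. After $j$ rounds, one variable can distinguish $2^{2^j}$ strings.

Positions can serve as names, and names can be used to locate further positions. One might expect to iterate this and gain an exponential every few layers. We show that the process stops at exactly three exponentials.

### 1.1 Research Questions

**(1) Questions**

a. If two programs of size $S$ disagree somewhere, how long can the shortest revealing prompt be? We call this length the *horizon*.

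b. How hard is it to decide whether they disagree?

c. How slowly can the running time of repeat blocks grow with the prompt, if it grows at all?

d. Which features of PSL are responsible?

### 1.2 Answers

Write $E(t)=2^{2^{2^t}}$, and call a program *loop-free* if it has no repeat blocks. In every result the vocabulary is finite and the output is the first continuation symbol.

**(2) Preview of the answers**

a. The horizon of loop-free programs is $E(\Theta(S))$. The lower bound needs only a fixed vocabulary and a fixed number of variables (17).

b. Equivalence of loop-free programs is 2EXPSPACE-complete (19).

c. In the worst case over prompts of length at most $P$, a program applies either $O(1)$ or $\Omega(\log\log\log P)$ layers (20). This rate is attained, on a language that requires it (22).

d. The horizon falls to $2^{2^{\mathrm{poly}(S)}}$ if we forbid any one of copying positions, matching on several variables at once, and selecting the nearest earlier match (25).

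The main tool is the Crossing Lemma (14). Cut the prompt anywhere, and count the positions on one side that cells on the other side refer to. This count is at most doubly exponential in $S$, whatever the length of the prompt.

**(3) Outline**

a. We review related work [Sec. 2] and fix the definitions [Sec. 3].

b. A case study, Odometer, gives the lower bound on the horizon [Sec. 4].

c. Cutting and splicing runs gives the upper bound [Sec. 5].

d. We apply both to equivalence [Sec. 6] and to repeat blocks [Sec. 7].

e. We isolate the three features [Sec. 8] and discuss what remains open [Sec. 9].

## 2 Related Work

### 2.1 Succinctness and Verification of Hard Attention

Masked hard-attention transformers without position embeddings recognize the star-free languages (Yang et al., 2024). The closest work to ours is Bergsträßer et al. (2025). They show that for these transformers the shortest accepted word can be doubly exponentially long, and that equivalence is EXPSPACE-complete. Their lower bound links consecutive rows of a table by attending to the most recent occurrence of an address. We borrow that device, with exponentially longer addresses.

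Their upper bound enumerates the finitely many values an activation can take, which is not possible when variables hold positions. Translating a PSL program into first-order logic does not give a useful bound either, since satisfiability of that logic on words is non-elementary (Stockmeyer, 1974).

The horizon is an instance of the *length complexity* of Chen et al. (2025). Yang et al. (2026) prove that length complexity is exponential for their fixed-precision transformers and has no computable bound for the counting language C-RASP. Strobl et al. (2024) study position-valued variables with arithmetic, as a model of transduction. Jerad et al. (2025) show that the direction of tie-breaking affects expressive power. Brösamle (2026) relates attention to the latest exact match, combined with chain of thought, to word RAMs.

### 2.2 Loops, Gaps, and Borrowed Techniques

Logarithmic and polylogarithmic depth in transformers have been studied extensively (Sanford et al., 2024; Merrill and Sabharwal, 2025). We know of no earlier result that identifies the slowest possible unbounded depth. The model for such a result is the classical gap between constant and $\log\log n$ space (Stearns et al., 1965; Hopcroft and Ullman, 1969).

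Naming windows by doubling is due to Karp et al. (1972), and pointer doubling in transformers appears in Sanford et al. (2024). Our splicing descends from crossing-sequence arguments (Hennie, 1965). The new step is to bound what crosses a cut when every cell can attend to every other and pass addresses along.

## 3 The Setting: PSL over a Finite Vocabulary

We follow the Production System Machine and the PSL grammar of Smolensky et al. (2024, Sec. 5 and App. E). As in their templatic-generation program, the position variable is never overwritten, and the only numerals in program text are 0 and 1. We treat `nil` as an ordinary constant.

**(4) Values and states**

a. A program declares a finite set $\Gamma$ of *named constants*, which includes the vocabulary. On a prompt $w_1\cdots w_P$, a *value* is a named constant or one of the integers $0,\dots,P$. A *constant* is a named constant, 0, or 1.

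b. Each of the $P$ cells has $r$ variables. Cell $N$ starts with position $p=N$ and symbol $s=w_N$. Its flag $z$ starts as EOP if $N=P$ and as `nil` otherwise. Its other variables start at fixed constants.

**(5) Productions**

a. A *Condition* is a conjunction of tests on two cells $N$ and $n$. A test may ask whether a variable is, or is not, in a list of constants. It may also compare two variables by `==` or `!=`, optionally after incrementing or decrementing one of them. An incremented or decremented named constant equals nothing.

b. A *cross test* is a test that mentions both cells. A *causal* Condition also requires $n<N$.

c. The *source* of $N$ is the leftmost $n$ that meets the Condition, or the rightmost if the production says so.

d. The *Action* assigns to variables of $N$ either constants or values held by $N$ or its source. A cell without a source is unchanged. All cells update in parallel, and this is one *layer application*.

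**(6) Output, size, and horizon**

a. The *output* is the final value of $s$ in cell $P$, which is the first continuation symbol. The program *accepts* if the output is YES. Two programs over the same vocabulary are *equivalent* if their outputs agree on every prompt.

b. The *size* is the total number of named constants, variables, productions, tests, list items, and assignments.

c. The *horizon* $h(S)$ is the least length such that any two inequivalent loop-free programs of size at most $S$, over the same vocabulary, differ on some prompt of at most that length.

A production is *local* if its Condition includes `p[n] == p[N]`. Local productions can evaluate any fixed finite table, with one production per case. To *fetch* a value through a pointer $d$, first assign a default and then apply a production with Condition `p[n] == d[N]`. The named constant $\bot$ denotes an absent pointer.

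Any two loop-free programs of size at most $S$ have a *difference program* of size $O(S)$. It copies $s$ and $z$, runs the two programs on separate variables (sharing $p$), and accepts if their outputs differ. The productions it adds are local and do not copy $p$. To bound the horizon from above, it therefore suffices to bound the length of a shortest accepted prompt.

## 4 A Case Study: Odometer

We build a program of size $O(j)$ that accepts a single prompt, of length greater than $E(j)$. The prompt carries two binary counters. The first supplies addresses for the digits of the second.

### 4.1 The Odometer Sequence

The infinite sequence $O_D$ consists of rows $0,1,2,\dots$ of $D$ letters each. Row $i$ spells $i \bmod 2^D$ in binary, least significant bit first, and its first letter is *marked*. With a bar before each marked letter, $O_2$ begins `|00|10|01|11|00`. There are four letters, and $\square$ is an additional padding letter.

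Consider a track that should hold a given number of padding letters followed by $O_D$. For a cell $N$ after the padding, let *left*, *up*, and *diag* be the letters at $N-1$, $N-D$, and $N-D-1$. Positions below 1 hold $\square$.

**(7) The odometer rule**

a. If *up* is $\square$, the letter at $N$ has bit 0. It is marked exactly when *left* is $\square$.

b. Otherwise, it is marked exactly when *up* is. Its bit differs from that of *up* exactly when it is marked, or when *diag* has bit 1 and *left* has bit 0.

Clause (b) is binary incrementation, so the intended track obeys the rule. The rule also determines each letter from earlier ones. Hence a correctly padded track obeys (7) if and only if it is a prefix of the intended track.

Now fix $j\ge1$ and put
$$m=2^j,\qquad D=m2^m .$$

Two length-$m$ windows of $O_m$ are equal exactly when their end positions are congruent modulo $D$. One direction is periodicity. For the other, a window contains exactly one mark. It thus consists of the last $m-t$ bits of a row $i-1$ and the first $t$ bits of row $i$, where $1\le t\le m$ can be read off. The low $t$ bits of $i$ determine the low $t$ bits of $i-1$. The window therefore determines $i \bmod 2^m$, and with it the end position $im+t$ modulo $D$.

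The prompt $W_j$ has two tracks. The upper track is $O_m$. The lower track is $m$ padding letters followed by $O_D$. The prompt ends at the first *final* cell, meaning a cell whose lower letter is marked and whose predecessor has lower bit 1. That cell begins row $2^{D-1}+1$, so
$$|W_j|=m+D(2^{D-1}+1)+1>2^D\ge E(j).$$
The vocabulary consists of the $4\times5=20$ pairs of an upper and a lower letter.

### 4.2 Odometer in PSL

Initialize $u$ to the cell's upper letter. Initialize $d$ to the preceding position, or to $\bot$ in cell 1. Then apply the following step $j$ times.

**(8) The doubling step**

| | Condition | Action |
|---|---|---|
| a. | `p[n] == p[N]` | `v[N] := ⊥` |
| b. | `p[n] == d[N]` | `v[N] := u[n], d[N] := d[n]` |
| c. | `u[n] == u[N], v[n] == v[N]` | `u[N] := p[n]` |

**(9) Invariant after $t$ steps, on every prompt**

a. $d[N]=N-2^t$ if this is positive, and $d[N]=\bot$ otherwise.

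b. The value of $u$ is never $\bot$. Moreover, $u[N]=u[N']$ exactly when the upper windows of length $2^t$ ending at $N$ and $N'$ are equal, with $\square$ filling positions below 1.

The invariant holds for $t=0$. Production (8b) doubles the pointer. It also puts in $v$ the name of the preceding window, leaving $\bot$ exactly when that window is all padding. So the pair $(v,u)$ identifies the window of twice the length. Production (8c) names each pair by the leftmost cell that holds it. This proves (9).

After the $j$ steps, set a variable `col` to $\bot$ and apply one more production.

**(10) Finding the previous row**

a. Condition (causal, rightmost): `u[n] == u[N]`

b. Action: `col[N] := p[n]`

Suppose the upper track is a prefix of $O_m$. A window ending at $N<m$ has exactly $m-N$ padding letters, so it occurs only once. By Sec. 4.1, `col[N]` is therefore $N-D$ when $N\ge m+D$, and $\bot$ otherwise.

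Each cell now makes four checks:

- Its upper letter obeys (7) for row length $m$, with *up* fetched through $d$.
- Its lower letter is $\square$ exactly when $d=\bot$.
- If $d\ne\bot$, its lower letter obeys (7), with *up* fetched through `col`.
- It is final exactly when $z=$ EOP.

A failed fetch yields $\square$, and *diag* is the predecessor's *up*. The last cell outputs YES if no cell reports a failed check, and NO otherwise. All this takes a fixed number of productions.

By (9a), the first two checks pass everywhere exactly when the upper track and the padding are correct. In that case `col` supplies the true *up* letter, so the third check passes everywhere exactly when the lower track is correct. The fourth check fixes the length. We have proved:

**(11) Odometer Theorem.** For each $j\ge1$, a loop-free program with $3j+O(1)$ productions accepts $W_j$ and outputs NO on every other prompt. Its size is $O(j)$, and its variables and constants do not depend on $j$. No production has more than two cross tests.

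## 5 The Ceiling: Cutting and Splicing a Run

Fix a loop-free program of size $S$ with $L$ productions and $r$ variables. We may assume $\bot\in\Gamma$. Let $k_\ell$ be the number of cross tests in production $\ell$, or 1 if it has none. Since $\max(1,k)\le2^k$, we have $k_1\cdots k_L\le2^S$.

### 5.1 A Run as a Table of Records

For integers $a,b$, let $\langle a,b\rangle$ be $a-b$ clipped to the interval $[-2,2]$. The *pattern* of a list of values gives the name of each named constant in it and gives $\langle a,b\rangle$ for every two integer entries.

The *record* $\rho(N)$ of a cell lists 0, 1, the cell's variables at layers $0,\dots,L$, and its sources $\alpha_1(N),\dots,\alpha_L(N)$. An absent source is written $\bot$. The record has $q=2+r(L+1)+L=O(S^2)$ entries.

A table of candidate records is *well-formed* for a prompt if each record begins with 0, 1 and the correct layer-0 values, and each source entry is $\bot$ or a position of the prompt. In the following checks, production $\ell$ reads the entries for layer $\ell-1$.

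**(12) Checks on an ordered pair of cells $(N,n)$, possibly equal, for each $\ell$**

a. If $\alpha_\ell(N)=n$, the pair meets the Condition, and the layer-$\ell$ entries of $N$ are those the Action produces.

b. If $\alpha_\ell(N)=\bot$, the pair does not meet the Condition, and the variables of $N$ are unchanged.

c. If tie-breaking prefers $n$ to the position $\alpha_\ell(N)$, the pair does not meet the Condition.

By induction on $\ell$, a well-formed table is the actual run if and only if every pair passes. Whether $(N,n)$ passes depends only on the pattern of the concatenated list $\rho(N)\rho(n)$.

### 5.2 Few Positions Cross a Cut

A *cut* is an integer $c$ with $1\le c<P$. Integers and cells up to $c$ are *left*, and the others are *right*. Let $K(c)$ consist of $0,1,c,c+1$ and every integer that occurs in the record of a cell on the opposite side from it. Our aim is to bound $|K(c)|$ independently of $P$.

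Let $K=\{e_1<e_2<\cdots\}$ be any finite set of integers containing $c$ and $c+1$. The *class* of an integer $a$ relative to $K$ says how many members of $K$ are below $a$, and which of $a-1,a,a+1$ belong to $K$. Each named constant is its own class. There are at most $|\Gamma|+8(|K|+1)$ classes. The class of $a$ determines $\langle a,e_i\rangle$ for every index $i$.

Call a value *available on the left* if it is a named constant, a left integer, or a member of $K$. Define *available on the right* likewise.

**(13) Indistinguishability.** If $a$ and $a'$ are available on one side and have the same class, and $b$ is available on the other side, then $(a,b)$ and $(a',b)$ have the same pattern.

Indeed, if $a$ is a named constant or lies in $K$, then $a'=a$. Otherwise $a$ and $a'$ are integers outside $K$ on the same side. The claim is then immediate when $b$ is a named constant, and it follows from the class when $b\in K$. In the remaining case $b$ lies outside $K$ on the opposite side, so both $c$ and $c+1$ separate it from $a$ and $a'$.

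Now let $K_\ell$ consist of $0,1,c,c+1$ and the integers held in a *variable* of a cell on the opposite side at some layer up to $\ell$. Put $g_\ell=|\Gamma|+8(|K_\ell|+1)$. Then $g_0\le|\Gamma|+40$.

Consider the left cells whose source at layer $\ell$ is on the right. All of them pass the tests that mention only $N$. Group them by the classes, relative to $K_{\ell-1}$, of the values they contribute to the cross tests. By (13), cells in one group meet the Condition with the same right cells. Each selects the preferred one among those cells, so the whole group has the same source.

These left cells therefore have at most $g_{\ell-1}^{k_\ell}$ distinct sources. The same argument applies to right cells with left sources, for which any causal requirement holds automatically.

An integer can enter $K_\ell\setminus K_{\ell-1}$ only by being copied from one of these sources, and each source holds $r$ values. Hence
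$$g_\ell\le g_{\ell-1}+16r\,g_{\ell-1}^{k_\ell}\le17r\,g_{\ell-1}^{k_\ell}.$$
By induction, every $g_\ell$ and every $g_{\ell-1}^{k_\ell}$ is at most
$$B=\big((|\Gamma|+40)(17r)^L\big)^{k_1\cdots k_L}.$$
The set $K(c)$ is $K_L$ together with the sources just counted. This gives:

**(14) Crossing Lemma.** For every prompt and every cut,
$$|K(c)|\le\kappa:=(2L+1)B\le2^{2^{O(S)}}.$$

### 5.3 Cuts That Look Alike Can Be Joined

The *shadow* of a record relative to $K$ is its pattern together with the classes of its entries. The *signature* of a cut $c$ consists of:

- the size of $K(c)$, the rank of $c$ in it, and which consecutive members differ by 1;
- the set of shadows of left records, relative to $K(c)$;
- the set of shadows of right records, relative to $K(c)$.

**(15) Counting.** If $|K(c)|\le\kappa$ at all cuts, there are at most $Z$ possible shadows and at most $H$ possible signatures, where
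$$Z=(|\Gamma|+1)^q\,5^{q^2}\,(|\Gamma|+8\kappa+8)^q,\qquad H=\kappa^2\,2^\kappa\,4^Z .$$

By (14), $Z\le2^{2^{O(S)}}$ and $H\le E(O(S))$.

Suppose two cuts $c<c'$ of an accepted prompt have the same signature. We show that deleting cells $c+1,\dots,c'$ leaves an accepted prompt. Put $\Delta=c'-c$, and list $K(c)$ and $K(c')$ in increasing order as $(e_i)$ and $(e'_i)$.

Relabel the integers in the surviving records as follows, leaving named constants alone.

- In cells $N\le c$, apply the map $\lambda$ that fixes every integer up to $c$ and sends each $e_i>c$ to $e'_i-\Delta$.
- In cells $n>c'$, apply the map $\mu$ that sends each $b>c'$ to $b-\Delta$ and each $e'_i\le c'$ to $e_i$.

Both maps fix 0 and 1, send positions into $1,\dots,P-\Delta$, and send each cell's own position to its new position. So the new table is well-formed.

Each map also preserves $\langle\cdot,\cdot\rangle$. For two integers on the same side, this holds because $K(c)$ and $K(c')$ have the same adjacencies. For integers on opposite sides, the only adjacent pair is the one at the cut, and exactly that pair is sent to $(c,c+1)$. Thus pairs of cells on the same side still pass (12).

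Now take $N\le c$ and $n>c'$. Since the signatures agree, some old cell $n^\circ>c$ has the same shadow at $c$ as $n$ has at $c'$. We claim that the new pair $(N,n)$ has the pattern of the old pair $(N,n^\circ)$.

The patterns within each record agree. So let $a$ be an integer entry of $\rho(N)$, and let $b,b^\circ$ be corresponding integer entries of $\rho(n),\rho(n^\circ)$. There are three cases.

- If $b\le c'$, then $b=e'_i$ and $b^\circ=e_i\le c$ for some $i$. Hence $\mu(b)=\lambda(b^\circ)$, and $\langle\lambda(a),\mu(b)\rangle=\langle a,b^\circ\rangle$.
- If $b>c'$ and $a>c$, then $a=e_i$ for some $i$. Since $b$ and $b^\circ$ have the same class, $\langle\lambda(a),\mu(b)\rangle=\langle e'_i,b\rangle=\langle e_i,b^\circ\rangle$.
- If $b>c'$ and $a\le c$, then $b^\circ>c$, and $b=c'+1$ exactly when $b^\circ=c+1$. Both clipped differences are $-1$ if $a=c$ and $b=c'+1$. Otherwise both are $-2$.

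This proves the claim, which covers the pair in both orders. The new table is therefore the run on the shortened prompt, and its last cell still outputs YES. Among any $H+1$ consecutive cuts, two have the same signature, so we obtain:

**(16) Splicing Theorem.** A loop-free program of size $S$ has a bound $H\le E(O(S))$ with the following property. If it accepts a prompt of length greater than $H+1$, then it accepts one that is shorter by between 1 and $H$ symbols. In particular, a shortest accepted prompt has length at most $H+1$.

Applying (16) to difference programs bounds the horizon from above. Comparing the program of (11) with one that always outputs NO bounds it from below.

**(17) Horizon Theorem.** For loop-free PSL programs over finite vocabularies,
$$h(S)=2^{2^{2^{\Theta(S)}}}.$$

## 6 Deciding Equivalence

### 6.1 An Algorithm

A shortest accepted prompt may be too long to store in doubly exponential space. Its *positions*, however, have only doubly exponentially many bits. We therefore guess the run one record at a time and keep only representatives of the past.

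First guess $P\le H+1$. Start with an empty list of stored records and with $\Lambda=\{0\}$. The set $\Lambda$ holds the earlier integers that future records may still mention.

**(18) For $c=1,\dots,P$**

a. Guess the symbol and a well-formed record for cell $c$. Its integer entries must lie in $\Lambda\cup\{c,\dots,P\}$.

b. Apply (12) to this record paired with itself and, in both orders, with each stored record. Reject on failure. Otherwise store it.

c. If $c=P$, accept exactly when the record has output YES.

d. Otherwise, add $c$ to $\Lambda$ and nondeterministically discard members of $\Lambda$. Let $K$ consist of $\Lambda$, the integers $0,1,c,c+1$, and the integers above $c$ in stored records. Keep one stored record for each shadow relative to $K$.

In step (d), stored entries are available on the left, and all future entries are available on the right. By (13), a discarded record and its representative form the same pattern with every future record. Inductively, every past record has such a representative in the list. So if the algorithm accepts, every pair of guessed records passes (12), and the guessed prompt is accepted.

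Conversely, suppose the algorithm follows an actual accepting run. It can keep $\Lambda=K(c)\cap[0,c]$, since this set gains no member other than $c$ from one cut to the next. Then $K\subseteq K(c)$, so at most $Z$ records survive each step.

Space $O((\kappa+Zq)\log(H+|\Gamma|))\le2^{2^{O(S)}}$ therefore suffices. Nondeterministic space $M\ge\log n$ can be simulated in deterministic space $O(M^2)$ (Savitch, 1970). Running the algorithm on a difference program decides equivalence in 2EXPSPACE.

### 6.2 Hardness

Take a deterministic one-tape machine that uses at most $2^{2^j}$ tape cells on input $x$, where $j>|x|$ is polynomial in $|x|$. Keep the upper track and the padding of Odometer. On the lower track, replace the counter by successive configurations, each a row of $D$ letters with its first letter marked. A letter records a tape symbol and, if the head is there, the state.

The first row consists of the cells after the padding whose *up* is $\square$. Passing a flag along from its first cell checks the initial configuration and its marks, using $O(|x|+1)$ productions.

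In later rows, the mark must be that of *up*. The rest of the letter is determined by the letters at $N-D-1$, $N-D$, and $N-D+1$, whose marks show where the tape ends. The last of these is fetched with the Condition `p[n] == col[N]@pos_increment`. Finally, replace the check on final cells by the requirement that the last cell contain the accepting state.

As before, the checks force each letter in turn. The program has size $O(j)$, and it accepts some prompt exactly when the machine accepts $x$. Compare it with the program that always outputs NO. Since 2EXPSPACE is closed under complement, this proves:

**(19) Equivalence Theorem.** Equivalence of loop-free PSL programs over finite vocabularies is 2EXPSPACE-complete under polynomial-time reductions.

## 7 Repeat Blocks: A Gap at Three Logarithms

We now allow repeat blocks, possibly nested. A block contains at least one production. It repeats until a pass leaves the state unchanged (NO_CHANGE), or until some pair of cells meets a stated Condition. For a fixed program, let $T(P)$ be the largest number of layer applications on a prompt of length at most $P$. This may be infinite.

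### 7.1 Loops Cannot Grow More Slowly

Suppose $T$ is not bounded by a constant. Given $t$, choose a prompt $w$ that causes at least $t$ layer applications. Write out the first $t$ productions applied on $w$ as a loop-free program.

Insert bookkeeping between these productions. When a pass of a block begins, copy the variables into scratch variables reserved for that block. When a termination test is due, compute in each cell whether that cell has changed, or whether it has a match for the stated Condition. One further production tells every cell whether any cell has. Raise an error flag if the outcome differs from the outcome on $w$. At the end, accept if no error was raised.

The bookkeeping between two layer applications has bounded size, so the new program has size $O(t)$. It accepts $w$. Every prompt it accepts makes the original program follow the same first $t$ layer applications.

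By (16), one such prompt has length at most $E(Ct)$, for an integer $C$ depending only on the original program. Thus $T(E(Ct))\ge t$ for every $t$. Since $T$ is nondecreasing, we have:

**(20) Gap Theorem.** For every PSL program over a finite vocabulary, either $T(P)=O(1)$ or $T(P)=\Omega(\log\log\log P)$.

### 7.2 A Loop That Grows This Slowly

Add a separator # to the vocabulary of Odometer, and let
$$Y=\{\,\#W_1\#W_2\cdots\#W_t : t\ge1\,\}.$$
The program for $Y$ must stop early on malformed prompts as well. It does so by starting a new pass only after verifying a segment long enough to justify that pass.

Each cell first stores in `seg` the position of the nearest earlier #, or $\bot$ if there is none. Restrict the productions of Sec. 4.2 to pairs of non-separator cells with equal `seg`. Replace EOP by a flag on cells followed by # or by nothing. The productions then treat each segment as a separate prompt.

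Initialize $d$ and $u$. In every cell, set `cur` to 1 and turn on a flag `go`. Then repeat the following until NO_CHANGE, with every production conditioned on `go`.

**(21) One pass**

a. Perform one doubling step (8).

b. Reset the variables used by the checks. Run (10) and the checks, leaving each segment's verdict in a spare variable of its last cell.

c. If no cell with `seg` equal to `cur` holds a positive verdict, record the answer NO and turn off `go` everywhere.

d. Otherwise, if some separator has `seg` equal to `cur`, set `cur` everywhere to its position. If none does, record YES and turn off `go` everywhere.

After the block, output the recorded answer.

An active pass always changes `cur` or `go`, and an inactive pass changes nothing. Pass $j$ tests whether the $j$-th segment is $W_j$, so the program decides $Y$. If pass $j+1$ is active, the prompt contains $W_j$ and is longer than $E(j)$. Hence $T(P)=O(\log\log\log P)$.

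Could some other program decide $Y$ with bounded $T$? Its runs would follow finitely many sequences of productions and test outcomes. For each complete sequence, apply the construction of Sec. 7.1 and also require the output YES. This gives a loop-free program accepting exactly the members of $Y$ that follow that sequence.

By (16), there would then be a constant $H$ such that every long member of $Y$ has another member shorter by between 1 and $H$ symbols. But the gaps between consecutive lengths in $Y$ tend to infinity. So $T$ is unbounded for every program deciding $Y$, and (20) applies.

**(22) Slowest-Loop Theorem.** Some PSL program decides $Y$ with $T(P)=O(\log\log\log P)$. Every PSL program that decides $Y$ has $T(P)=\Omega(\log\log\log P)$.

## 8 Which Features Supply the Third Exponential?

**(23) Three restrictions**

a. No Action copies $p$.

b. No Condition has more than one cross test.

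c. No production is both causal and rightmost.

Forming a difference program preserves each restriction. So it again suffices to bound the length of a shortest accepted prompt.

### 8.1 Without Stored Positions, or Without Compound Matching

Under (23a), variables other than $p$ hold only constants. In Sec. 5.2 we then have $K_\ell=K_0$ throughout, which gives $|K(c)|\le4+2L(|\Gamma|+40)^S$. Under (23b), the exponent $k_1\cdots k_L$ in (14) equals 1.

In both cases we may take $\kappa\le2^{\mathrm{poly}(S)}$. By (15), $H\le2^{2^{\mathrm{poly}(S)}}$.

### 8.2 Without Nearest Matching

Under (23c) many positions can still cross a cut, so a different argument is needed. We show that every long pointer leads into one small set.

Fix a prompt. We construct *landmark* sets $G_\ell$ and radii $R_\ell$ such that, through layer $\ell$, every integer in $\rho(N)$ lies in $G_\ell$ or within $R_\ell$ of $N$. Start with $G_0=\{0,1,P\}$ and $R_0=1$.

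Write $G,R$ for the values at layer $\ell-1$, and put $R_\ell=3R+1$. Call $n$ *far* from $N$ if $|n-N|>2R+1$. A source that is not far supplies only integers in $G$ or within $R_\ell$ of $N$. It remains to count the far sources.

The *type* of $N$ lists the values it contributes to the cross tests, with a star replacing each integer at distance at least 2 from $G$. There are at most $(3|G|+|\Gamma|+1)^{k_\ell}$ types. A starred value is within $R$ of $N$, so it differs by at least 2 from every integer held by a far cell.

For a type $\tau$, let $M_\tau$ be the set of cells $n$ that pass all tests mentioning $n$ when the values of $N$ are read from $\tau$ and a star counts as unequal to everything. Suppose $N$ has type $\tau$ and has a far source. Then a far cell meets the Condition with $N$ exactly when it lies in $M_\tau$ and satisfies any causal requirement.

If selection is leftmost, no member of $M_\tau$ before that source can be far from $N$. Such a member would also satisfy any causal requirement, and it would have been preferred. At most $4R+3$ cells are not far from $N$, so the source is among the first $4R+4$ members of $M_\tau$. If selection is rightmost, the production is not causal, and the source is likewise among the last $4R+4$.

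Form $G_\ell$ by adding to $G$ all integers held by far sources, including their positions. Then
$$|G_\ell|\le|G|+r(4R+4)(3|G|+|\Gamma|+1)^{k_\ell}.$$
Solving this recurrence as in Sec. 5.2 gives:

**(24) Landmark Lemma.** Under (23c), each run has a set $G\supseteq\{0,1,P\}$ of size at most $2^{2^{O(S)}}$ and a radius $1\le R\le4^L$ such that every integer in $\rho(N)$ lies in $G$ or within $R$ of $N$.

The *description* of a record replaces each integer outside $G$ by its offset from the cell. The number of sequences of $2R+1$ descriptions is at most
$$Q=(|\Gamma|+|G|+2R+1)^{q(2R+1)}\le2^{2^{O(S)}}.$$

Suppose $P>|G|(Q+20R)$. Then some two consecutive landmarks are more than $Q+20R$ apart. Between them there are cuts $c<c'$, at distance at least $10R$ from both, such that cells $c+t$ and $c'+t$ have the same description for $1\le t\le2R+1$.

Delete cells $c+1,\dots,c'$, renumber the later landmarks, and keep all descriptions. The margin of $10R$ keeps the table well-formed and preserves every clipped difference that involves a landmark.

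Clipped differences between offset entries are preserved for two cells on the same side. They are also preserved for cells on opposite sides whose new distance exceeds $2R+1$. Any remaining pair has new positions $N\le c$ and $c+t$, with $t\le2R+1$. By the choice of cuts, it has the pattern of the old pair $(N,c+t)$.

So all pairs pass (12), and an accepted prompt of this length can be shortened. Together with Sec. 8.1, this proves:

**(25) Three-Feature Theorem.** For loop-free programs over finite vocabularies, each restriction in (23) on its own reduces the horizon to at most $2^{2^{\mathrm{poly}(S)}}$. Consequently, a loop-free program that obeys any one of them and accepts exactly $W_j$ has size $2^{\Omega(j)}$.

## 9 Discussion and Future Work

### 9.1 What the Three Exponentials Count

Each exponential in Odometer has its own source. Pointer doubling reaches back $2^j$ cells. Compound matching turns windows of that length into $2^{2^j}$ addresses. Nearest matching uses those addresses to run a counter with that many digits.

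The upper bound explains why there is no fourth stage. Queries that cross a cut can be told apart only by the constants and by the positions that have already crossed it. Each layer can therefore enlarge the set of crossing positions only polynomially, with degree given by its number of cross tests.

This argument needs only that a Condition is a conjunction of tests determined by patterns. So (17), (19), (20), and (22) remain true if PSL is given order tests such as `x[n] < y[N]`.

### 9.2 Scope and Open Questions

These are worst-case results about programs. They do not bear on the correctness of the particular templatic-generation program that Smolensky et al. tested, and they make no claim about trained networks.

Two restrictions deserve further study. The first is the finite vocabulary, which starts the induction in the Crossing Lemma. The second is that we analyze only the processing of the prompt. During generation, a DAT passes its whole final state to the next cell, so the depth of the computation grows with the continuation.

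We also leave open the optimal constant in the top exponent of (17), and the location of the gap (20) under each restriction in (23).

### 9.3 Closing Remarks

Stored positions, compound matching, and nearest matching are each simple to compile into attention. Over a finite vocabulary, their combination lets a loop-free program put off its first error for a triply exponential number of symbols, and no longer. The same bound shows that the slowest unbounded running time for repeat blocks is $\Theta(\log\log\log P)$.
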